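# Policy Gradients for Diffusion Fine-Tuning: Tight Query Complexity across Interpolated Samplers with Lipschitz Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard policy gradient of a $T$-step diffusion sampler takes $T$ forward and $T$ backward passes through the score network. We show that this cost need not grow with $T$ once the sampler has stochasticity $\lambda>0$. We assume a differentiable network that is Lipschitz in the state and $\frac12$-Hölder in time, and an arbitrary bounded black-box reward of the final sample. We construct an exactly unbiased estimator of the gradient of the KL-regularized $T$-step objective. It uses one reward query and, in expectation, at most five backward passes and a number of forward passes bounded independently of $T$. Its second moment is also bounded independently of $T$.

We then prove a matching lower bound. Consider prompt-conditioned models in dimension $d$ with $\lambda\le1$, regularity constants of order one per coordinate, and parameters measured in units of trajectory KL. Estimating the gradient to accuracy $\varepsilon$ takes
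$$\Theta\big(\varepsilon^{-2}\min\{T,\sqrt{d/\lambda}\}\big)$$
network calls in the worst case. For fixed small $\varepsilon$, finding an $\varepsilon$-stationary point has the same dependence on $T$, $d$ and $\lambda$. Throughout, cost means network calls, and vector arithmetic is not counted.

## 1. Why Count Network Calls in Diffusion Post-Training?

**Goal:** improve the reward of a pretrained diffusion sampler while calling its network as rarely as possible.

RL methods such as DDPO (Black et al. 2023) and DPOK (Fan et al. 2023) treat denoising as a decision process. Jin et al. (2026) analyze PPO for samplers that interpolate between DDIM ($\lambda=0$) and DDPM ($\lambda=1$). Their stationarity bound stays finite as $T\to\infty$ and improves as $\lambda$ increases to $1$. However, each of their updates costs order $T$ network calls. An upper bound for one algorithm also cannot show that stochasticity makes the problem easier.

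**Existing ways to reduce the cost.**

- **Fewer steps.** Training with a coarse sampler, as in Flow-GRPO (Liu et al. 2025), changes the objective. Differentiating a random subset of steps, as in DanceGRPO (Xue et al. 2025), still needs the full rollout. Keeping one step can multiply the second moment by $T$.
- **Better discretizations.** Randomized midpoints (Shen and Lee 2019; Kandasamy and Nagaraj 2024) give $\sqrt d$ dependence for Langevin and DDPM sampling (Altschuler and Chewi 2024; Zhang et al. 2025). These methods are biased, and their step counts are polynomial in the inverse bias.
- **Multilevel Monte Carlo.** Randomizing the level removes the bias (Giles 2008; McLeish 2011; Rhee and Glynn 2015). Gleich and Schmidler (2026) use multilevel estimators for diffusion guidance. The usual analysis needs regularity of the payoff.
- **Parametrix estimators.** These are unbiased for continuous-time diffusions (Bally and Kohatsu-Higa 2015; Henry-Labordère et al. 2017). The variance bounds we know for them are exponential in a power of $d$.

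To our knowledge, no earlier estimator combines zero bias, arbitrary bounded rewards and $T$-free cost of order $\sqrt d$. We also know of no earlier lower bound that relates the query cost of fine-tuning to $\lambda$.

## 2. Questions We Address

- **Number of steps:** can the exact $T$-step objective be optimized without running $T$ steps?
- **Backpropagation:** how many steps must be differentiated?
- **Sampler choice:** does the advantage of stochastic samplers hold against every algorithm?

Theorem 1 answers the first two questions and Theorem 2 the third.

## 3. Interpolated Sampler and RL Objective

We index time in the direction of generation. With $\beta=c/T$ and $\sigma=\sqrt{\lambda\beta}$, the sampler is
$$X_0\sim\mathcal N(0,I_d),\qquad X_{t+1}=X_t+\beta\, b_t^\theta(X_t)+\sigma\xi_t,\qquad 0\le t<T. \tag{1}$$
The $\xi_t$ are independent standard Gaussians, and $b_t^\theta(x)=\frac12x+\frac{1+\lambda}2s_\theta(x,T-t)$ for a score network $s_\theta$. Only the drift $b$ enters our arguments.

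The pretrained parameter is $\theta=0$. The reward $r$ is measurable with $|r|\le R$. The objective is
$$J(\theta)=\mathbb E\,r(X_T)-\mu\mathcal D(\theta),\qquad \mathcal D(\theta)=\beta\sum_{t<T}\mathbb E\,\varphi_t(X_t),\qquad \varphi_t=\frac{|b_t^\theta-b_t^0|^2}{2\lambda}.$$
Here $\mathcal D$ is the trajectory-level KL divergence from the pretrained sampler. The network and reward may also depend on a prompt. In that case $J$ is averaged over prompts, all assumptions hold for each prompt, and the estimator first draws a prompt.

A **forward pass** returns $b_t^\theta(x)$. A **backward pass** multiplies a vector by $\nabla_xb_t^\theta(x)^\top$ or $\partial_\theta b_t^\theta(x)^\top$. Each counts as one network call.

We write $\|\cdot\|_p$ for the $L^p$ norm and $C$ for absolute constants.

## 4. Policy Gradients from Pinned Trajectories

The estimator runs a coarse trajectory and two refinements of it. Their noises are shifted so that all three meet at a few prescribed times, called pins. The reward and all derivatives are evaluated only at the pins.

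**Inputs:** a duration $w$, a resolution $N_0$, and a horizon $T'\le T$.

**Windows and blocks.** Split $\{0,\dots,T'-1\}$ into consecutive *windows* of $\max\{1,\lfloor w/\beta\rfloor\}$ steps. The last may be shorter. Given pins $\mathcal S\subset\{0,\dots,T'\}$, cut the windows into *blocks* so that each pin other than $T'$ starts a block. Let $\nu_j$ and $\rho_j$ be the numbers of steps left in the window and in the block of $j$, counting $j$ itself.

**Level-$\ell$ quadrature.** Put $N=2^\ell N_0$. In a block of $n$ steps, set $a=n/N^3$ and form the *cells*
$$\mathcal C_k=\{j:\ a(k-1)^3<\rho_j\le ak^3\},\qquad k=1,\dots,N.$$
For a nonempty cell, let $m$ be its size and $\iota$ its earliest time. Draw an independent uniform *node* $\tau$ from it. For a sequence $f$ and $j\in\mathcal C_k$, define
$$Q^\ell_jf=\begin{cases}f_\iota+m\mathbf 1_{\{j=\tau\}}(f_\tau-f_\iota),&k\ge2,\\ f_\iota,&k=1.\end{cases}$$
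This rule reads at most two values per cell, and none after time $j$. Set $Q_j^\infty f=f_j$. Once $N\ge3T$, each cell has at most one element, so $Q^\ell=Q^\infty$.

**Coupled levels.** Draw independent standard Gaussians $Y_0,\zeta_0,\zeta_1,\dots$. Every level starts at $Y^\ell_0=Y_0$. For $j$ in a block that begins at $t_0$, set
$$g_j^\ell=Q^\ell_j\big[(b_i(Y_i^\ell))_i\big],\qquad u_j^\ell=\beta\sum_{i=t_0}^j\frac{g_i^\ell-g_i^0}{\rho_i},\qquad \zeta_j^\ell=\zeta_j-\frac{u_j^\ell}\sigma,$$
$$Y_{j+1}^\ell=Y_j^\ell+\beta g_j^\ell+\sigma\zeta_j^\ell,\qquad M_\ell=\exp\sum_{j<T'}\Big(\frac{u_j^\ell\cdot\zeta_j}\sigma-\frac{|u_j^\ell|^2}{2\sigma^2}\Big). \tag{2}$$
In particular $u^0=0$ and $M_0=1$.

**Routine PIN.** Its inputs are the pins, an interval of steps $\mathcal I$, and a function $F(x_{\mathcal S},z)=F_0(x_{\mathcal S})+F_1(x_{\mathcal S})z$. The interval is omitted if $F_1=0$. Write
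$$Z^\ell=|\mathcal I|^{-1/2}\sum_{j\in\mathcal I}\zeta_j^\ell,\qquad F^\ell=F(Y^0_{\mathcal S},Z^\ell).$$

- Draw $\ell\ge1$ with probability $\pi_\ell=2\cdot3^{-\ell}$, and run levels $0$, $\ell-1$ and $\ell$.
- Return $\widehat F=F^0+(M_\ell F^\ell-M_{\ell-1}F^{\ell-1})/\pi_\ell$.

Since $F$ is affine in $z$, the matrix $F_1(Y^0_{\mathcal S})$ needs to be applied to only one vector.

**Routine GRAD$(\varphi,T')$.**

- Draw $i_0<T'$ with probability $q_{i_0}\propto\nu_{i_0}^{-1/2}$.
- Repeatedly toss a fair coin. On heads, stop. On tails, move to a uniformly chosen later step of the same window, and return $0$ if there is none. This produces $i_0<\dots<i_K$.
- Call PIN with $\mathcal S=\{i_0,\dots,i_K,T'\}$, $\mathcal I=\{i_K,\dots,i_K+\nu_{i_K}-1\}$, and
$$F=\omega\,\varphi(x_{T'})\,\partial_\theta b_{i_0}(x_{i_0})^\top\nabla_xb_{i_1}(x_{i_1})^\top\cdots\nabla_xb_{i_K}(x_{i_K})^\top z, \tag{3}$$
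$$\omega=\frac{2\beta\sqrt{\nu_{i_K}}}{\sigma q_{i_0}\nu_{i_0}}\prod_{k<K}2\beta(\nu_{i_k}-1).$$

**The estimator.** Draw $t$ uniformly from $\{0,\dots,T-1\}$ and return
$$\widehat g=\mathrm{GRAD}(r,T)-\mu c\,\big[\mathrm{GRAD}(\varphi_t,t)+\mathrm{PIN}(\partial_\theta\varphi_t(x_t))\big].$$
The last call has horizon $t$ and the single pin $t$. We set $\mathrm{GRAD}(\cdot,0)=0$.

## 5. Technical Assumptions

**Assumption 1 (Regularity of the drift).** The drift is $C^1$ in $(\theta,x)$. Its derivative $\partial_\theta b$ grows at most linearly in $x$, locally uniformly in $\theta$. Moreover,
$$|b_t^\theta(x)-b_t^\theta(y)|\le L|x-y|,\qquad |b_t^\theta(x)-b_{t'}^\theta(x)|\le H\sqrt{\beta|t-t'|}.$$

**Assumption 2 (Moments along the sampler).** For every $t$ and every $p\ge2$,
$$\|b_t^\theta(X_t)\|_p\le B\sqrt p,\qquad \big\|\,\|\partial_\theta b_t^\theta(X_t)\|_F\big\|_{16}\le G,\qquad \|b_t^\theta(X_t)-b_t^0(X_t)\|_{32}\le\Delta.$$

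- Assumption 1 has the form of the regularity conditions of Jin et al., with separate constants for space and time. We need no Fisher nondegeneracy and no accuracy of the pretrained score.
- Assumption 2 only names finite constants. Indeed, Grönwall's inequality gives
$$|X_t|\le e^{Lc}\Big(|X_0|+c\max_j|b_j(0)|+\sigma\max_j\Big|\sum_{i<j}\xi_i\Big|\Big). \tag{4}$$
- The factor $e^{Lc}$ is often unnecessary. If $|s_\theta(x,t)+x|\le S_0$ and $\lambda\beta\le2$, solving the linear part of (1) shows that $B=C(\lambda\sqrt d+(1+\lambda)S_0)$ is admissible.

## 6. Main Results: The Cost of a Policy Gradient

**Theorem 1 (Unbiased gradients at a cost independent of $T$).** Let $\lambda>0$ and $\mu\ge0$, and let Assumptions 1 and 2 hold. Put
$$\kappa=1+Lc,\qquad \Gamma=H+L\sqrt{\lambda d}+B\sqrt L,\qquad w=\frac c{48\kappa},\qquad N_0=1+\Big\lfloor C_*\Gamma\sqrt{cw/\lambda}\Big\rfloor,$$
where $C_*$ is a sufficiently large absolute constant. Then:

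1. $\mathbb E\,\widehat g=\nabla J(\theta)$.
2. The second moment satisfies
$$\mathbb E|\widehat g|^2\le C\kappa\,\big(R+\mu+\mu c\Delta^2/\lambda\big)^2\,\frac{cG^2}\lambda.$$
3. The estimator makes at most one reward query. In expectation it makes at most five backward passes and at most
$$C\min\big\{T,\ \kappa+c\Gamma\sqrt{\kappa/\lambda}\big\}$$
forward passes.
4. Suppose the assumptions also hold at $\theta_{\rm old}$, and $\sup_{t,x}|b_t^\theta(x)-b_t^{\theta_{\rm old}}(x)|\le\sqrt{\lambda/c}$. Then 1–3 remain true when level $0$ is run with $\theta_{\rm old}$.

For $\mu=0$, the martingale bound on the second moment of full-trajectory REINFORCE is $R^2cG^2/\lambda$. Part 2 loses only a factor $C\kappa$ against it. Part 4 is the counterpart of PPO's importance ratio: one stored reward serves every fixed $\theta$ in a trust region.

**The normalized class.** For $\lambda\in(0,1]$, let $\mathcal P(T,d,\lambda)$ consist of the problems with the following properties.

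- There are finitely many equally likely prompts, $c=1$, $|r|\le1$ and $\mu\in[0,1]$.
- The parameter ranges over the unit ball $\Theta$ of a Euclidean space, and $b$ is $C^2$.
- On $\Theta$, Assumption 1 holds with $L=1$ and $H=\sqrt d$, and $|b_t^\theta(0)|\le\sqrt d$.
- On $\Theta$, $\|\partial_\theta b\|_F\le\sqrt\lambda$ and $|\partial_\theta^2b[v,v]|\le\sqrt\lambda\,|v|^2$.

The scale $\sqrt d$ corresponds to order one per coordinate. The last condition gives $\mathcal D(\theta)\le|\theta|^2/2$, so all samplers are compared at the same KL budget.

Call $\theta$ *$\varepsilon$-stationary* if $18\,|\Pi_\Theta(\theta+\nabla J(\theta)/18)-\theta|\le\varepsilon$. When the projection $\Pi_\Theta$ is inactive, this says $|\nabla J(\theta)|\le\varepsilon$.

**Theorem 2 (Query complexity).** There are absolute constants $c_0,\varepsilon_0>0$ such that the following holds for all $T\ge4$, $d\ge1$, $\lambda\in(0,1]$ and $0<\varepsilon\le\varepsilon_0$. Put
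$$\mathsf N=\min\{T,\sqrt{d/\lambda}\}.$$
Consider randomized algorithms that succeed with probability at least $2/3$ on every problem in $\mathcal P(T,d,\lambda)$. Their optimal worst-case expected number of network calls lies:

1. between $c_0\mathsf N\varepsilon^{-2}$ and $C\mathsf N\varepsilon^{-2}$, for estimating $\nabla J$ at a given point within $\varepsilon$;
2. between $c_0\mathsf N\varepsilon^{-2}$ and $C\mathsf N\varepsilon^{-4}$, for finding an $\varepsilon$-stationary point.

The lower bounds hold even if $\theta$ is a scalar, the reward is known, and each call returns all derivatives in $(\theta,x)$. With a single prompt, both tasks still need $c_0\mathsf N$ calls.

### Why Stochasticity Helps

For $\lambda\le d/T^2$, no algorithm beats full rollouts by more than a constant factor in worst-case gradient estimation. Above this threshold the optimal cost falls as $\lambda^{-1/2}$, down to order $\sqrt d$ per gradient sample at DDPM.

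**Intuition.** A sampler can absorb a numerical error of size about $\sqrt\lambda$ into its own noise, at the price of a likelihood ratio with bounded variance. Randomized quadrature with $N$ calls has error of order $\sqrt d/N$. The two are equal at $N=\sqrt{d/\lambda}$.

### Beyond $\lambda=1$

Theorem 1 also applies for $\lambda>1$. The score enters the drift with the factor $1+\lambda$, so the bound eventually increases again. We claim no lower bound in this range.

## 7. Theoretical Challenges

**Challenge 1: Nearby samples can have unrelated rewards.** The usual multilevel coupling only brings two samples close, which is not enough for a measurable reward.

**Technique:** make the levels meet exactly, and spread each drift error over the rest of its block. Errors of opposite signs then cancel before they enter the likelihood ratio.

**Proposition 1 (Pinned estimator).** In the setting of Theorem 1, let $F_0,F_1$ be measurable with polynomial growth, and put $Z=|\mathcal I|^{-1/2}\sum_{j\in\mathcal I}\xi_j$. Then
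$$\mathbb E\widehat F=\mathbb EF(X_{\mathcal S},Z),\qquad \mathbb E|\widehat F|^2\le C\Big(\|F(X_{\mathcal S},Z)\|_8+\big\|\,\|F_1(X_{\mathcal S})\|_{\rm op}\big\|_8\Big)^2.$$
Running the levels takes at most $C\min\{T,(\kappa+|\mathcal S|)N_0\}$ forward passes in expectation.

Coupling by change of measure is due to Arnaudon, Thalmaier and Wang (2006). Altschuler and Chewi (2024) use such shifts to analyze discretizations. In multilevel methods, changes of measure appear at the final step (Giles 2015) and as a spring between levels (Fang and Giles 2019). What we need in addition is a computable shift that merges all levels and whose squared size decays like $N^{-2}$ with exponential tails.

**Challenge 2: The trajectory score has $T$ orthogonal terms.** Subsampling them directly inflates the variance.

**Technique:** average the noise over a window and sample the Jacobian corrections that this creates. This is a randomized, discrete form of the Bismut–Elworthy–Li formula (Elworthy and Li 1994).

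**Proposition 2 (Gradient from a few states).** In the setting of Theorem 1, let $\varphi$ be a fixed measurable function of polynomial growth. Then $\mathrm{GRAD}(\varphi,T')$ has mean $\nabla_\theta\mathbb E\varphi(X_{T'})$ and second moment at most $C\kappa\|\varphi(X_{T'})\|_{16}^2\,cG^2/\lambda$. It uses at most two backward passes in expectation.

## 8. Proof of Theorem 1

### Step 1: The Levels Meet and the Last Level Is Exact

Inside a block beginning at $t_0$, read $u^\ell_{t_0-1}$ as $0$. We claim that
$$Y_j^\ell-Y_j^0=\rho_ju_{j-1}^\ell. \tag{5}$$
If this holds at $j$, then (2) gives
$$Y_{j+1}^\ell-Y_{j+1}^0=\rho_ju^\ell_{j-1}+\beta(g_j^\ell-g_j^0)-u_j^\ell=(\rho_j-1)u_j^\ell.$$
The right side vanishes at the end of the block, where $\rho_j=1$. Induction proves (5) and shows that all levels agree at every pin.

The shift $u_j^\ell$ is determined by $Y_0$, the nodes, and $\zeta_0,\dots,\zeta_{j-1}$. Hence $\bar{\mathbb P}=M_\infty\mathbb P$ is a probability measure. Under it, the vectors $\xi_j:=\zeta_j^\infty$ are independent standard Gaussians, and they are independent of $Y_0$ and the nodes, whose law is unchanged. Therefore, **under $\bar{\mathbb P}$, the process $X:=Y^\infty$ is the sampler (1) and is independent of all nodes.**

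All $L^p$ norms in Steps 2 and 3 are under $\bar{\mathbb P}$. Put $f_j=b_j(X_j)$ and
$$v_j^\ell=u_j^\infty-u_j^\ell=\beta\sum_{i=t_0}^j\frac{f_i-g_i^\ell}{\rho_i},\qquad \mathcal E_\ell=\sigma^{-2}\sum_{j<T'}|v_j^\ell|^2.$$
Then $X_j-Y_j^\ell=\rho_jv^\ell_{j-1}$ and $\zeta_j^\ell=\xi_j+v_j^\ell/\sigma$. Also,
$$\Lambda_\ell:=\frac{M_\ell}{M_\infty}=\exp\Big(-\sum_j\frac{v_j^\ell\cdot\xi_j}\sigma-\frac{\mathcal E_\ell}2\Big),\qquad \Lambda_0=\frac{d\mathbb P}{d\bar{\mathbb P}}. \tag{6}$$

### Step 2: Bounding the Shift

**Lemma 1.** For every $p\ge2$,
$$\|\mathcal E_\ell^{1/2}\|_p\le C\sqrt p\,\frac{\Gamma\sqrt{cw/\lambda}}{2^\ell N_0}.$$

We use two published inequalities. The dual form of Hardy's inequality states that
$$\sum_{i\ge1}\Big|\sum_{j\ge i}\frac{x_j}j\Big|^2\le4\sum_{j\ge1}|x_j|^2. \tag{7}$$
Pinelis (1994) shows that the running maximum of a Euclidean martingale, started at $0$ and with increments bounded by constants $z_k$, exceeds $x$ in norm with probability at most $2\exp(-x^2/(2\sum z_k^2))$.

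*Proof.* Drop the superscript $\ell$ and fix a block of $n$ steps. If $n=1$, then $v=0$. Otherwise its duration $h=\beta n$ satisfies $h\le w$ and $Lh\le1/48$.

**(a) Stability.** Let $\mathcal O$ be the part of the block before its final cell $\mathcal C_1$. With empty maxima read as $0$, define
$$v_*=\max_{j\in\mathcal O}|v_j|,\qquad S=\max_{j\in\mathcal O}\Big|\beta\sum_{i=t_0}^j\frac{f_i-Q_if}{\rho_i}\Big|.$$
Let $\delta_i=f_i-b_i(Y_i)$, so that $f-g=(f-Qf)+Q\delta$. We have $|\delta_i|\le L\rho_iv_*$ on $\mathcal O$ and at the first time of $\mathcal C_1$.

On a cell with $k\ge2$, the values of $\rho$ differ by a factor of at most $8$. Hence $\sum_{j\in\mathcal C_k}|Q_j\delta|/\rho_j\le24mLv_*$. Summing over cells gives $v_*\le S+24Lhv_*$, so $v_*\le2S$.

On $\mathcal C_1$ we have $v_j=v_{\iota-1}+\beta\sum_{i=\iota}^j(f_i-f_\iota+\delta_\iota)/\rho_i$. Write $o_k=\max_{j\in\mathcal C_k}|f_j-f_\iota|$ and $m_1=|\mathcal C_1|\le a$. By (7),
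$$\Big(\sum_{j\in\text{block}}|v_j|^2\Big)^{1/2}\le\sqrt n\,v_*+2\beta\sqrt{m_1}\,(o_1+Lm_1v_*)\le4\sqrt n\,S+2\beta\sqrt{m_1}\,o_1. \tag{8}$$

**(b) Oscillation in a cell.** Cells with at most one element have no quadrature error, and we omit them. Every other cell has $m\le2(m-1)\le6ak^2$. Put $W_k=\max_{j\in\mathcal C_k}|\sum_{i=\iota}^{j-1}\xi_i|$. Assumption 1 and (1) give
$$o_k\le H\sqrt{\beta m}+L\sigma W_k+L\beta\sum_{j\in\mathcal C_k}|f_j|. \tag{9}$$
Doob's inequality gives $\|W_k\|_2^2\le4md$. Also, $W_k$ is a $\sqrt m$-Lipschitz function of the noise in its cell. Gaussian concentration and Assumption 2 therefore yield
$$\|o_1\|_p\le C\sqrt p\,\Gamma\sqrt{\beta m_1}. \tag{10}$$

**(c) Cancellation between cells.** For $k\ge2$ we have $\rho_j\ge ak^3/8$, so
$$\beta\sum_{j\in\mathcal C_k}\frac{|f_j-Q_jf|}{\rho_j}\le\frac{16\beta m\,o_k}{ak^3}\le z_k:=\frac{96\beta o_k}k.$$
Put $U=(\sum_{k\ge2}z_k^2)^{1/2}$. Given $X$, the nodes are independent and $Q_jf$ has mean $f_j$. The contributions of complete cells to the sum defining $S$ are thus independent and centered. An incomplete cell contributes at most $U$. By Pinelis's inequality, the conditional $L^p$ norm of $S$ is at most $C\sqrt p\,U$. We also always have $S\le\sqrt N\,U$. Hence
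$$\|S\|_p\le C\min\{\sqrt p,\sqrt N\}\,\|U\|_p. \tag{11}$$

We bound the contributions of the three terms of (9) to $\|U\|_p$, using $a=n/N^3$.

- The first contributes at most $C\beta H\sqrt{\beta aN}=C\beta H\sqrt h/N$.
- The variable $(\sum_kW_k^2/k^2)^{1/2}$ has mean at most $C\sqrt{aNd}$. It is $\sqrt{6a}$-Lipschitz in the noise, because the cells are disjoint. So the second term contributes at most $C\beta L\sqrt{\lambda dh}\,N^{-1}(1+\sqrt{p/N})$.
- The third contributes at most $C\beta^2LaNB\sqrt p$ to each $\|z_k\|_p$. By Minkowski's inequality in $L^{p/2}$, its total is at most $C\beta LhB\,N^{-1}\sqrt{p/N}$.

Since $Lh\le\sqrt{Lh}$, we obtain $\|U\|_p\le C\beta\Gamma\sqrt h\,N^{-1}(1+\sqrt{p/N})$. Now $\min\{\sqrt p,\sqrt N\}(1+\sqrt{p/N})\le2\sqrt p$, so (11) gives
$$\|S\|_p\le C\sqrt p\,\beta\Gamma\sqrt h/N.$$

**(d) Summing over blocks.** Substitute this bound and (10) into (8). The block's contribution to $\mathcal E_\ell$ has $L^{p/2}$ norm at most $Cp\,\Gamma^2h^2/(\lambda N^2)$. The blocks with $n\ge2$ satisfy $\sum h^2\le cw$, which proves the lemma. ∎

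### Step 3: Proof of Proposition 1

By Lemma 1, $\|\mathcal E_\ell^{1/2}\|_p\le(C/C_*)2^{-\ell}\sqrt p$. Expanding the exponential shows that $\bar{\mathbb E}e^{2080\,\mathcal E_\ell}\le2$ when $C_*$ is large.

Apply Cauchy–Schwarz to (6), using that an exponential martingale has mean one. This gives
$$\bar{\mathbb E}\Lambda_\ell^q\le\big(\bar{\mathbb E}e^{(2q^2-q)\mathcal E_\ell}\big)^{1/2}\le\sqrt2\qquad(|q|\le32). \tag{12}$$
The sum in (6) is a Brownian integral with quadratic variation $\mathcal E_\ell$. The Burkholder–Davis–Gundy inequality gives $\|\log\Lambda_\ell\|_{16}\le C2^{-\ell}$. Since $|x-1|\le(1+x)|\log x|$, we get $\|\Lambda_\ell-1\|_8\le C2^{-\ell}$.

Write $F=F(X_{\mathcal S},Z)$ and $\mathsf F=\|F\|_8+\|\,\|F_1\|_{\rm op}\|_8$. By Step 1, $F^\ell-F=F_1(Z^\ell-Z)$. By Cauchy–Schwarz, $|Z^\ell-Z|\le\mathcal E_\ell^{1/2}$. Hölder's inequality now gives
$$\|\Lambda_\ell F^\ell-F\|_4\le\big(\|\Lambda_\ell-1\|_8+\|\Lambda_\ell\|_{16}\|\mathcal E_\ell^{1/2}\|_{16}\big)\mathsf F\le C2^{-\ell}\mathsf F.$$
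Returning to the law of the algorithm,
$$\mathbb E|M_\ell F^\ell-M_\infty F|^2=\bar{\mathbb E}\big[\Lambda_0^{-1}|\Lambda_\ell F^\ell-F|^2\big]\le C4^{-\ell}\mathsf F^2.$$
In the same way, $\mathbb E|M_\infty F|^2\le C\mathsf F^2$. Therefore
$$\mathbb E|\widehat F|^2\le C\mathsf F^2\Big(1+\sum_{\ell\ge1}\frac{4^{-\ell}}{\pi_\ell}\Big)\le C\mathsf F^2.$$

Averaging $\widehat F$ over $\ell$ gives a finite telescoping sum, so $\mathbb E\widehat F=\mathbb E[M_\infty F]=\bar{\mathbb E}F$.

There are at most $2c/w+1\le C\kappa$ windows. Level $\ell$ makes at most $2^{\ell+1}N_0$ calls per block, and at most $T$ in total. Since $\sum_\ell\pi_\ell2^\ell<\infty$, the cost bound follows. ∎

### Step 4: Proof of Proposition 2

Work with the exact sampler and its filtration $\mathcal F_t=\sigma(X_0,\dots,X_t)$. Write $\varphi=\varphi(X_{T'})$, $A_t=\nabla_xb_t(X_t)$ and $p_t=\sigma^{-1}\mathbb E[\varphi\,\xi_t\mid\mathcal F_t]$. Differentiating the trajectory density gives
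$$\nabla_\theta\mathbb E\varphi=\beta\sum_{t<T'}\mathbb E\big[\partial_\theta b_t(X_t)^\top p_t\big]. \tag{13}$$
Differentiation under the integral is valid because the density has Gaussian tails, locally uniformly in $\theta$, and the other factors grow polynomially.

For $t<T'$, the function $V_t(x)=\mathbb E[\varphi\mid X_t=x]$ is a Gaussian convolution evaluated at $x+\beta b_t(x)$. It is therefore $C^1$, and $\nabla V_t(X_t)=(I+\beta A_t)^\top p_t$. Gaussian integration by parts gives, for $t+1<T'$,
$$p_t=\mathbb E[\nabla V_{t+1}(X_{t+1})\mid\mathcal F_t]=\mathbb E[(I+\beta A_{t+1})^\top p_{t+1}\mid\mathcal F_t].$$
Thus $p_t=\mathbb E[p_j+\beta\sum_{i=t+1}^jA_i^\top p_i\mid\mathcal F_t]$ for $t\le j<T'$.

Put $e=t+\nu_t$ and $Z_t=\nu_t^{-1/2}\sum_{j=t}^{e-1}\xi_j$. Summing the last identity over $t\le j<e$ gives
$$\nu_tp_t=\mathbb E\Big[\frac{\varphi\sqrt{\nu_t}\,Z_t}\sigma+\beta\sum_{t<i<e}A_i^\top\nu_ip_i\ \Big|\ \mathcal F_t\Big].$$
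Iterating within the window,
$$\nu_tp_t=\sum_{K\ge0}\ \sum_{t=i_0<\dots<i_K<e}\frac{\beta^K\sqrt{\nu_{i_K}}}\sigma\,\mathbb E\big[\varphi\,A_{i_1}^\top\cdots A_{i_K}^\top Z_{i_K}\mid\mathcal F_t\big]. \tag{14}$$
GRAD selects the chain $(i_0,\dots,i_K)$ with probability $\frac12q_{i_0}\prod_{k<K}[2(\nu_{i_k}-1)]^{-1}$. Multiplying this by $\omega$ gives exactly the chain's coefficient in (13)–(14). Proposition 1 then proves unbiasedness.

For the second moment, fix the chain. Each factor $2\beta(\nu_{i_k}-1)A_{i_{k+1}}$ has operator norm at most $2wL\le1$. The standard Gaussian $Z_{i_K}$ is independent of all the matrices in (3). Hölder's inequality therefore gives
$$\mathsf F\le\frac{C\beta G\|\varphi\|_{16}}{\sigma q_{i_0}\sqrt{\nu_{i_0}}}.$$
By Proposition 1, the second moment is at most
$$CG^2\|\varphi\|_{16}^2\,\frac\beta\lambda\sum_t\frac1{q_t\nu_t}=CG^2\|\varphi\|_{16}^2\,\frac\beta\lambda\Big(\sum_t\nu_t^{-1/2}\Big)^2.$$
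A window of $n$ steps contributes at most $2\sqrt n$ to the last sum. By Cauchy–Schwarz, the square of the sum is at most $C\kappa T$. This gives the stated bound.

Finally, (3) takes $K+1$ backward passes, and $\mathbb EK\le1$. ∎

### Step 5: The KL Term and Batch Reuse

The gradient of $\mathbb E\varphi_t(X_t)$ has two parts. One comes from the law of $X_t$ and is estimated by $\mathrm{GRAD}(\varphi_t,t)$. The other is $\mathbb E\,\partial_\theta\varphi_t(X_t)$ and is estimated by PIN. This proves part 1.

We have $\|\varphi_t(X_t)\|_{16}\le\Delta^2/(2\lambda)$ and $\|\partial_\theta\varphi_t(X_t)\|_8\le G\Delta/\lambda$. The two propositions give
$$\mathbb E|\widehat g|^2\le C\Big[\kappa R^2+\kappa\mu^2\Big(\frac{c\Delta^2}\lambda\Big)^2+\mu^2\frac{c\Delta^2}\lambda\Big]\frac{cG^2}\lambda,$$
which implies part 2.

The three calls use at most $2+2+1$ backward passes in expectation. Each has $\mathbb E|\mathcal S|\le3$, and $\kappa N_0\le C(\kappa+c\Gamma\sqrt{\kappa/\lambda})$. This proves part 3.

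For part 4, Step 1 and all estimates for $\ell\ge1$ are unchanged. It suffices to bound $\|\Lambda_0^{\pm1}\|_{16}$ and $\|\mathcal E_0^{1/2}\|_{16}$ by constants.

Use primes for the exact level built from the same level $0$ with $\theta_{\rm old}$, and put $\tilde v=u^\infty-u'^{\infty}$. By (5), $|X_j-X_j'|=\rho_j|\tilde v_{j-1}|$. On a block of $n$ steps, (7) gives
$$|\tilde v|_{\ell^2}\le2\beta\big(\sqrt{n\lambda/c}+L(n-1)|\tilde v|_{\ell^2}\big).$$
Hence $|\tilde v|_{\ell^2}\le4\beta\sqrt{n\lambda/c}$. Summing over blocks, $\sigma^{-2}\sum_j|\tilde v_j|^2\le16$ surely. Every fixed positive or negative moment of $d\bar{\mathbb P}'/d\bar{\mathbb P}$ is therefore bounded under both measures.

Now $\Lambda_0=\Lambda_0'\,d\bar{\mathbb P}'/d\bar{\mathbb P}$ and $\mathcal E_0^{1/2}\le4+(\mathcal E_0')^{1/2}$. Cauchy–Schwarz, with Lemma 1 and (12) under $\bar{\mathbb P}'$, gives the required bounds. ∎

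## 9. Proof of Theorem 2

### Step 1: Upper Bounds

On $\mathcal P(T,d,\lambda)$, inequality (4) allows $B=C\sqrt d$, and we may take $G=\Delta=\sqrt\lambda$. By Theorem 1, $\widehat g$ has second moment at most $C$ and expected cost at most $C\mathsf N$. Averaging $C\varepsilon^{-2}$ copies proves the first upper bound.

Next we show that $\nabla J$ is $9$-Lipschitz. Fix a trajectory and differentiate along a unit parameter direction. The payoff $r-\mu\beta\sum_t\varphi_t$ and its first two derivatives are bounded by $3/2$, $1$ and $2$. The first two derivatives of the log-density are
$$\frac\beta\sigma\sum_t\partial b_t\cdot\xi_t\qquad\text{and}\qquad\frac\beta\sigma\sum_t\partial^2b_t\cdot\xi_t-\frac\beta\lambda\sum_t|\partial b_t|^2.$$
Their $L^2$ norms are at most $1$ and $2$. Thus $|\partial^2J|\le2+2+\frac32(1+2)<9$.

We now follow the projected-gradient argument of Ghadimi, Lan and Zhang (2016). Let $\bar g$ be a minibatch average with error $e=\bar g-\nabla J(\theta)$, and set $\theta^+=\Pi_\Theta(\theta+\bar g/18)$. Smoothness and the projection inequality give
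$$J(\theta^+)-J(\theta)\ge9|\theta^+-\theta|^2-|e|^2/18.$$
The stationarity measure at $\theta$ is at most $18|\theta^+-\theta|+|e|$. Run $C\varepsilon^{-2}$ iterations with batches of size $C\varepsilon^{-2}$, and return a uniformly chosen iterate. Telescoping and Markov's inequality prove the second upper bound.

### Step 2: A Hard Family of Networks

We hide a small displacement in the time dependence of the drift, using signed bumps as in Bakhvalov's (1959) lower bound for integration. The Gaussian initial state would blur a displacement of size $\sqrt\lambda$. The first half of the trajectory therefore imprints a periodic pattern at that scale.

Let $m=k^2$ be the largest element of $\{1,16,25,36,\dots\}$ not exceeding $\min\{T/2,\sqrt{d/\lambda}\}$. Then $m\ge\mathsf N/32$. Among the steps $t\ge t_1:=\lceil T/2\rceil$, choose $m$ disjoint intervals of $n=\lfloor T/(2m)\rfloor$ steps each.

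Each prompt has a sign $\eta\in\{\pm1\}$ and a hidden vector $y\in\{\pm1\}^m$ with $\sum_iy_i=\eta k$. On interval $i$, put
$$f_t=A_0\,y_i\sqrt{\beta\operatorname{dist}(t)},$$
where $\operatorname{dist}(t)$ is the distance from $t$ to the nearest integer outside that interval. Put $f_t=0$ elsewhere. Then $|f_t-f_{t'}|\le2A_0\sqrt{\beta|t-t'|}$.

On each interval, $\sum_t\sqrt{\operatorname{dist}(t)}\ge n^{3/2}/4$. Since $\beta n\ge1/(4m)$,
$$\frac\beta{\sqrt\lambda}\sum_tf_t=\eta I_0\qquad\text{with}\qquad I_0\ge\frac{A_0}{32m\sqrt\lambda}.$$
Choose $A_0$ so that $I_0=1/128$. Then $A_0\le m\sqrt\lambda/4\le\sqrt d/4$.

Let $\alpha_t=\frac12(\frac12-\frac tT)_+$ and $\psi_t=\frac12(\frac tT-\frac12)_+$. For $\theta\in[-1,1]$, define
$$b_t^\theta(x)=\Big(-\sqrt\lambda\,\alpha_t\sin\frac{x_1}{\sqrt\lambda}+\sqrt\lambda\,\theta\psi_t+f_t\Big)e_1,\qquad r(x)=\cos\frac{x_1}{\sqrt\lambda}.$$
The spatial Lipschitz constant is at most $1/4$. The time constant is at most $\sqrt\lambda/2+2A_0\le\sqrt d$. The other conditions defining $\mathcal P(T,d,\lambda)$ are immediate.

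### Step 3: A Solution Reveals the Average Sign

Put $z_t=X_{t,1}/\sqrt\lambda$. For $t<t_1$,
$$z_{t+1}=z_t-\beta\alpha_t\sin z_t+\sqrt\beta\,\xi_{t,1},$$
so $z_{t_1}$ has a symmetric law. Taylor's formula gives
$$\mathbb E\cos z_{t+1}\ge e^{-\beta/2}\big(\mathbb E\cos z_t+\tfrac12\beta\alpha_t\,\mathbb E\sin^2z_t\big).$$

Without the drift, $z_t$ would be a centered Gaussian of variance at least $1$, and $\sin^2z_t$ would have mean at least $0.43$. The density of the driftless law with respect to the actual law has second moment at most $\exp(\beta\sum_t\alpha_t^2)\le e^{1/16}$. Cauchy–Schwarz gives
$$\mathbb E\sin^2z_t\ge\mathbb E\sin^4z_t\ge0.43^2e^{-1/16}\ge1/6.$$
Since $\mathbb E\cos z_0>0$ and $\beta\sum_t\alpha_t\ge1/16$, it follows that
$$\chi:=e^{-\beta(T-t_1)/2}\,\mathbb E\cos z_{t_1}\ge e^{-1/2}/192.$$

Put $\Psi=\beta\sum_t\psi_t\in[1/64,1/16]$. The remaining steps add $\eta I_0+\Psi\theta$ and independent Gaussian noise to $z_{t_1}$. The prompt's expected reward is thus $\chi\cos(\eta I_0+\Psi\theta)$. If $\bar\eta$ is the average sign over prompts, then
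$$J'(\theta)=-\chi\Psi\big[\cos I_0\sin(\Psi\theta)+\bar\eta\sin I_0\cos(\Psi\theta)\big]-\mu\theta\beta\sum_t\psi_t^2.$$
Consequently there is an absolute constant $c_1\in(0,1)$ such that
$$-\operatorname{sign}(\bar\eta)\,J'(\theta)\ge c_1|\bar\eta|\qquad\text{whenever }\bar\eta\theta\ge0. \tag{15}$$

Suppose $c_1|\bar\eta|\ge2\varepsilon$. By (15), every $\varepsilon$-accurate estimate of $J'(0)$ has sign opposite to $\bar\eta$. So does every $\varepsilon$-stationary point, because the gradient in (15) points into $[-1,1]$.

### Step 4: Information per Network Call

Set $\varepsilon_0=c_1/16$ and $\gamma=4\varepsilon/c_1\le1/4$. Use $\lceil400/\gamma^2\rceil$ prompts. Under hypothesis $\pm$, draw their signs independently with mean $\pm\gamma$. Draw each hidden vector uniformly, subject to its prescribed sum. By Chebyshev's inequality, $\pm\bar\eta\ge\gamma/2$ with probability at least $0.99$.

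Suppose an algorithm solves either task with at most $\bar q$ expected calls. Stop it after $q=\lfloor20\bar q\rfloor$ calls. By Step 3, it identifies each hypothesis with probability at least $2/3-0.01-0.05>0.6$. By Pinsker's inequality, the KL divergence between its two transcript laws is at least $0.08$.

A call reveals at most one entry of one hidden vector. We strengthen the oracle as follows. The first $\lfloor m/8\rfloor$ distinct entries requested for a prompt are revealed one at a time. The next new request reveals the whole vector.

Under each hypothesis, the prompts remain independent given the transcript. Until a vector is fully revealed, the posterior log-odds of its sign under the two hypotheses differ by $2\log\frac{1+\gamma}{1-\gamma}\le5\gamma$. The logistic function has slope at most $1/4$. The two posteriors therefore differ by at most $5\gamma/4$, and their KL divergence is at most $25\gamma^2/8$.

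- **A single entry.** This case occurs only when $k\ge4$. Suppose $j<m/8$ entries are known, of which $j_+$ are positive. Given $\eta$, the next entry is positive with probability
$$\frac{(m+\eta k)/2-j_+}{m-j}\in\Big[\frac14,\frac34\Big].$$
The values for $\eta=\pm1$ differ by at most $8/(7k)$. The predictive probabilities under the two hypotheses thus differ by at most $10\gamma/(7k)$. Bounding KL by $\chi^2$, the call contributes at most $11\gamma^2/m$.
- **A whole vector.** By data processing, this contributes at most $25\gamma^2/8$. It happens at most $8q/m$ times.

The chain rule gives $0.08\le36\gamma^2q/m$. Hence
$$\bar q\ge\frac m{9000\,\gamma^2}\ge c_0\,\frac{\mathsf N}{\varepsilon^2}.$$

With one prompt, take the two hypotheses to be $\eta=\pm1$. Each of the first $\lfloor m/8\rfloor$ revealed entries contributes at most $\frac{16}3(\frac8{7k})^2<7/m$. So either $q>m/8$ or $7q/m\ge0.08$. In both cases $\bar q\ge c_0\mathsf N$. ∎

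## 10. Conclusion

For regular networks and bounded rewards of the final sample, the gradient of the exact $T$-step objective can be estimated without bias using a number of network calls that does not grow with $T$.

**Insights:**

- **Number of steps.** In the normalized class, steps beyond order $\sqrt{d/\lambda}$ do not increase the query cost.
- **Backpropagation.** A constant number of backward passes per gradient sample suffices.
- **Sampler stochasticity.** At a fixed KL budget and for $\lambda\le1$, the worst-case cost grows as $\lambda^{-1/2}$ when $\lambda$ decreases, until it reaches the cost of full rollouts. No algorithm avoids this.

**Future work:**

- Our constants are not optimized, and we claim no speedup for samplers with a few dozen steps.
- The lower bound uses the full $\frac12$-Hölder roughness in time. We do not determine the rate for smoother networks.
- For stationarity, the dependence on $\varepsilon$ remains between $\varepsilon^{-2}$ and $\varepsilon^{-4}$.

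## References

- Altschuler, Chewi (2024). Shifted composition III: Local error framework for KL divergence.
- Arnaudon, Thalmaier, Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*
- Bakhvalov (1959). On the approximate calculation of multiple integrals. *Vestnik MGU.*
- Bally, Kohatsu-Higa (2015). A probabilistic interpretation of the parametrix method. *Ann. Appl. Probab.*
- Black, Janner, Du, Kostrikov, Levine (2023). Training diffusion models with reinforcement learning.
- Elworthy, Li (1994). Formulae for the derivatives of heat semigroups. *J. Funct. Anal.*
- Fan et al. (2023). DPOK: Reinforcement learning for fine-tuning text-to-image diffusion models. *NeurIPS.*
- Fang, Giles (2019). Multilevel Monte Carlo method for ergodic SDEs without contractivity. *J. Math. Anal. Appl.*
- Ghadimi, Lan, Zhang (2016). Mini-batch stochastic approximation methods for nonconvex stochastic composite optimization. *Math. Program.*
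- Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- Giles (2015). Multilevel Monte Carlo methods. *Acta Numerica.*
- Gleich, Schmidler (2026). Multilevel and sequential Monte Carlo for training-free diffusion guidance. arXiv:2601.21104.
- Henry-Labordère, Tan, Touzi (2017). Unbiased simulation of stochastic differential equations. *Ann. Appl. Probab.*
- Jin, Wang, Liang, Zou, Shroff, Liang (2026). PPO fine-tuning of diffusion models: Provable convergence across interpolated trajectories.
- Kandasamy, Nagaraj (2024). The Poisson midpoint method for Langevin dynamics. *NeurIPS.*
- Liu et al. (2025). Flow-GRPO: Training flow matching models via online RL.
- McLeish (2011). A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.*
- Pinelis (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*
- Rhee, Glynn (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.*
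- Shen, Lee (2019). The randomized midpoint method for log-concave sampling. *NeurIPS.*
- Xue et al. (2025). DanceGRPO: Unleashing GRPO on visual generation.
- Zhang, Huan, Huang, Boffi, Chen, Chewi (2025). Sublinear iterations can suffice even for DDPMs.
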